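# Consistent selection of the number of B-splines with no bound on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a density on $[0,1]^d$ whose logarithm is a tensor-product spline of known degree $q$, with an unknown number of equally spaced knots, the same on each axis. The number of basis functions is estimated by charging $c_n=o(n)$ per function and maximizing the penalized log-likelihood over all models with bounded likelihood. Neither the dimension nor the coefficients are restricted. For nondecreasing $c_n$, we prove that the estimator is strongly consistent if and only if $\sum_n n^{-1}c_n^{g/2}e^{-gc_n}<\infty$, where $g$ is the number of basis functions gained by halving the true mesh. It is weakly consistent if and only if $c_n\to\infty$. For $q\ge2$, we show that the likelihood becomes unbounded at dimension $(\tau+o(1))n/\log n$, and we compute $\tau$. For general nested bases, the same criteria hold under a growing bound on the dimension.

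JEL classification: C14

Keywords: density estimation; B-splines; information criteria; order estimation; integral test.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations with law $P$ and density $f$ on $\mathcal X=[0,1]^d$. The basis function approach writes $f=e^S/\int e^S$ and estimates $S$ by maximum likelihood in a space $\mathcal H_\ell$ of dimension $\ell$; see Stone (1990) and Barron and Sheu (1991). The dimension controls the amount of smoothing and has to be chosen from the data.

Dias and Garcia (2007) subtract $c_n\ell$ from the maximized log-likelihood, which they view as a proxy of the Kullback-Leibler distance. Their main theorem states that the maximizer is strongly consistent for the true dimension $K$ if $c_n/n\to0$ and $c_n/\sqrt n\to\infty$. The proof compares $K$ with one competitor at a time, so it covers a bounded list of dimensions.

For bounded lists, penalties of order $\log\log n$ are known to suffice (Hannan and Quinn, 1979; Nishii, 1988). Growing lists of exponential families were studied by Kallenberg and Ledwina (1995), Inglot and Ledwina (1996) and Mielniczuk and Wojtyś (2014). Csiszár and Shields (2000) removed the bound altogether for the BIC estimator of a Markov order.

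The closest work is that of Gassiat and van Handel (2013). For nested models satisfying a local bracketing entropy condition, they prove strong consistency with no bound on the order when the penalty per parameter is a large multiple of $\log\log n$. Under further regularity conditions, they show that a small multiple fails. Noncompact parameter sets are handled by sieves.

These results do not cover splines with equally spaced knots and free coefficients. The spaces are not nested, and from degree two on the likelihood is unbounded on all fine meshes. One can discard those meshes, but a likelihood that is finite and very large would still mislead the criterion.

We show that this does not happen. Almost surely, for large $n$ and all $\ell$ at once, the log-likelihood ratio is either infinite or $O(\ell+\log\log n)$. This gives necessary and sufficient conditions for consistency, with no bound on the dimension and no sieve. We also find the dimension at which the likelihood becomes unbounded, with its exact constant. For general bases, we obtain the same conditions only under a growing bound on the dimension.

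Section 2 fixes the notation and states the known results that we use. Section 3 contains the consistency theorems. Section 4 gives the uniform likelihood bound and the asymptotic error probability, and Section 5 works out two examples. The proofs are in the Appendix.

## 2 Previous results

Let $\mathcal L$ be an infinite set of positive integers. For $\ell\in\mathcal L$, let $\mathcal H_\ell$ be an $\ell$-dimensional space of bounded measurable functions which contains the constants and in which only $0$ vanishes almost everywhere. Define
$$
Z_n(\ell)=\sup\Big\{\frac1n\sum_{i=1}^nS(X_i):S\in\mathcal H_\ell,\ \int e^S=1\Big\},\qquad
\Lambda_n(\ell)=nZ_n(\ell)-\sum_{i=1}^n\log f(X_i).
$$
Both may equal $+\infty$. Call $\ell$ *correct* if $\log f\in\mathcal H_\ell$. We assume that there are at least two correct dimensions, and that the two smallest, $K<K'$, satisfy
$$
\mathcal H_K\subset\mathcal H_{K'}. \tag{2.1}
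$$
Put $g=K'-K$. Note that $\Lambda_n(K)\ge0$.

**The spline model.** Fix $q\ge0$ and let $B$ be the cardinal B-spline of degree $q$, supported on $[0,q+1]$. For $m\ge1$, divide $\mathcal X$ into $m^d$ equal cubes, called *cells*. Put $\ell=(m+q)^d$, and let $\mathcal H_\ell$ be spanned by the restrictions to $\mathcal X$ of
$$
M_j(x)=\prod_{a=1}^dB(mx_a-j_a),\qquad j\in\{-q,\ldots,m-1\}^d .
$$
We assume that $\log f$ lies in one of these spaces, and write $K=(m_0+q)^d$.

A univariate spline belonging to the meshes $m$ and $m'$ can break only at their common knots, so it belongs to the mesh $\gcd(m,m')$. The same holds for tensor products, because $V^{\otimes d}\cap W^{\otimes d}=(V\cap W)^{\otimes d}$. Hence the correct meshes are the multiples of $m_0$, condition (2.1) holds, and
$$
g=(2m_0+q)^d-(m_0+q)^d .
$$

Let $\mathcal Q$ be the space of polynomials of degree at most $q$ in each variable, and let $p=(q+1)^d$. We use three standard facts (de Boor, 2001).

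* **(B1)** The $M_j$ are nonnegative and sum to one. The support of $M_j$ is a box of cells, and $M_j$ is positive in its interior.
* **(B2)** Exactly $p$ of the $M_j$ are nonzero on a given cell, and there they form a basis of $\mathcal Q$.
* **(B3)** A finite sum $\sum_j\alpha_jB(\cdot-j)$ has at most as many sign changes as the sequence $(\alpha_j)$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

For fixed $\ell$, $Z_n(\ell)$ is the convex conjugate of the log-normalizing function, evaluated at the empirical means of the basis functions. In a minimal parametrization, this conjugate is smooth on the interior of the convex support (Barndorff-Nielsen, 1978, Chapter 9). Hoeffding's inequality and Taylor's formula then give the following standard statement, which needs only that $\log f$ be bounded.

**Proposition 2.1** *Fix $\ell$. Outside an event of probability $O(e^{-cn})$, the supremum $Z_n(\ell)$ is attained.*

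*(i) Let $\Delta_\ell$ be the Kullback-Leibler distance from $f$ to the family generated by $\mathcal H_\ell$. It is positive unless $\ell$ is correct. For each $\varepsilon>0$, $\mathbb P(|\Lambda_n(\ell)/n+\Delta_\ell|>\varepsilon)$ decreases exponentially.*

*(ii) Let $\ell$ be correct, let $1,\varphi_1,\ldots,\varphi_{\ell-1}$ be an orthonormal basis of $\mathcal H_\ell$ in $L^2(P)$, and put $\zeta_n=n^{-1/2}\sum_{i\le n}\varphi(X_i)$. Then*
$$
\big|\Lambda_n(\ell)-|\zeta_n|^2/2\big|\le C|\zeta_n|^3/\sqrt n\qquad\text{whenever }|\zeta_n|\le c\sqrt n .
$$

**Proposition 2.2** (Zaitsev, 1998) *Let $\xi_i$ be bounded i.i.d. vectors with mean zero and identity covariance. They can be coupled with a standard Brownian motion $W$ so that $\sum_{i\le n}\xi_i-W_n=O(\log n)$ almost surely. For each $n$ there is also a coupling with $\mathbb P(|\sum_{i\le n}\xi_i-W_n|>n^{1/4})\le Ce^{-cn^{1/4}}$.*

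**Proposition 2.3** (Kolmogorov's test; Itô and McKean, 1965, Section 4.12) *Let $W$ be a standard Brownian motion in $\mathbb R^g$, and let $\phi$ be nondecreasing with $\phi(t)\to\infty$. The probability that $|W_t|>\sqrt t\,\phi(t)$ for arbitrarily large $t$ is $0$ or $1$ according as $\int^\infty t^{-1}\phi(t)^ge^{-\phi(t)^2/2}dt$ converges or diverges.*

## 3 Main results

Let $\mathrm{LP}(n,\ell)=nZ_n(\ell)-c_n\ell$, where $c_n>0$, and define
$$
\hat K_n=\arg\max\{\mathrm{LP}(n,\ell):\ell\in\mathcal L,\ Z_n(\ell)<\infty\}. \tag{3.1}
$$
We take the smallest maximizer, and put $\hat K_n=\infty$ if there is none.

**Theorem 3.1** *In the spline model, let $c_n$ be nondecreasing with $c_n/n\to0$. If*
$$
\sum_n\frac{c_n^{g/2}e^{-gc_n}}{n}<\infty, \tag{3.2}
$$
*then almost surely $\hat K_n=K$ for all large $n$. If the series diverges, then almost surely $\hat K_n\ne K$ infinitely often.*

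**Theorem 3.2** *In the spline model, let $c_n/n\to0$. Then $\mathbb P(\hat K_n=K)\to1$ if and only if $c_n\to\infty$.*

The next theorem describes the models that (3.1) discards. It also treats the estimator with a deterministic bound $L_n\ge K'$,
$$
\tilde K_n=\arg\max\{\mathrm{LP}(n,\ell):\ell\in\mathcal L,\ \ell\le L_n\},
$$
in which infinite values are allowed to compete. For $q\ge2$, let $f_k$ be the minimum of $f$ over the $k$-dimensional faces of $\mathcal X$, so that $f_d=\min f$. Put
$$
w_k=(q+3)(q+1)^{k-1},\qquad \tau=\min_{1\le k\le d}\frac dk\,w_kf_k .
$$

**Theorem 3.3** *Consider the spline model.*

*(i) If $q\le1$, then almost surely $Z_n(\ell)<\infty$ for all $n$ and $\ell$.*

*(ii) If $q\ge2$ and $0<\varepsilon<1$, then almost surely, for all large $n$,*
$$
Z_n(\ell)<\infty\ \text{ for all }\ell\le(1-\varepsilon)\frac{\tau n}{\log n},\qquad
Z_n(\ell)=\infty\ \text{ for all }\ell\ge(1+\varepsilon)\frac{\tau n}{\log n}.
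$$

*(iii) Let $q\ge2$. If $\limsup L_n(\log n)/n<\tau$, then Theorems 3.1 and 3.2 hold for $\tilde K_n$. If $\limsup L_n(\log n)/n>\tau$, then no penalty makes $\tilde K_n$ weakly consistent.*

For general spaces, put
$$
V_\ell=\mathcal H_\ell+\mathbb R\log f,\qquad a_\ell=\sup\Big\{\|T\|_\infty^2:T\in V_\ell,\ \int T^2dP=1\Big\}.
$$

**Theorem 3.4** *For arbitrary spaces as in Section 2, the conclusions of Theorems 3.1 and 3.2 hold for $\tilde K_n$, under the same conditions on $c_n$, provided that*
$$
\max_{\ell\le L_n}a_\ell(\ell+\log n)=o(n). \tag{3.3}
$$

Condition (3.3) holds for every bounded list. For the Fourier basis it allows $L_n=o(\sqrt n)$.

**Remark:** Increasing the penalty can only remove overfitting errors. Strong consistency therefore holds for any $c_n=o(n)$ that eventually dominates a nondecreasing sequence satisfying (3.2). This includes all the penalties in Theorem 3.1 of Dias and Garcia (2007). It also includes BIC, contrary to the remark that follows their theorems.

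The penalty $c\log\log n$ is strongly consistent exactly when $c>1/g$. At the boundary, $gc_n=\log\log n+b\log\log\log n$ is strongly consistent exactly when $b>1+g/2$. The series test for a single pair of models follows routinely from Section 2. The content of Theorem 3.1 is that the infinitely many other models do not change it.

The proofs are unchanged if (3.1) is restricted to the models in which the maximum likelihood estimate exists. Finally, if $f$ is continuous and positive but belongs to none of the spline families, then $0<\Delta_\ell\to0$. In that case Proposition 2.1(i) gives $\hat K_n\to\infty$ almost surely whenever $c_n=o(n)$.

## 4 Rates of convergence

The consistency of $\hat K_n$ rests on the following dichotomy.

**Theorem 4.1** *In the spline model there is a constant $C=C(f,q,d)$ such that, for every $A>0$,*
$$
\mathbb P\big(C\ell<\Lambda_n(\ell)<\infty\ \text{ for some }\ell\ge\log^2n\big)=O(n^{-A}). \tag{4.1}
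$$
*Moreover, almost surely, for all large $n$ and all $\ell\in\mathcal L$,*
$$
\Lambda_n(\ell)=\infty\qquad\text{or}\qquad\Lambda_n(\ell)\le C(\ell+\log\log n). \tag{4.2}
$$

For penalties up to the order of BIC, this determines the error probability asymptotically.

**Theorem 4.2** *In the spline model, if $c_n\to\infty$ and $c_n=O(\log n)$, then*
$$
\mathbb P(\hat K_n\ne K)\sim\mathbb P(\hat K_n=K')\sim\frac{(gc_n)^{g/2-1}e^{-gc_n}}{\Gamma(g/2)} .
$$

Thus, in large samples, almost every error consists in halving the true mesh.

## 5 Examples

Take cubic splines on $[0,1]$ with $K=7$. Then $m_0=g=4$ and $K'=11$. The penalty $c\log\log n$ is strongly consistent exactly when $c>1/4$. For $c_n=\log n$, the error probability is asymptotic to $4n^{-4}\log n$. The likelihood becomes unbounded at about $6(\min f)\,n/\log n$ basis functions.

For bicubic splines and the uniform density on the square, the edges contribute $12$ to the minimum defining $\tau$, and the interior contributes $24$. Hence $\tau=12$, and the threshold is set by observations next to the boundary.

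## Appendix: Proofs

Write $P_n$ for the empirical measure. For a set $J\subset\mathcal X$, put
$$
F_J(T)=\sum_{i\le n:\,X_i\in J}T(X_i)-n\int_J(e^T-1)\,dP .
$$
If $\int e^S=1$ and $T=S-\log f$, then for any finite partition of $\mathcal X$,
$$
\sum_{i=1}^nT(X_i)=\sum_JF_J(T). \tag{A.1}
$$

The first lemma is a form of the classical bound of the Kullback-Leibler distance by the chi-square distance.

**Lemma A.1** *Let $\varphi_1,\ldots,\varphi_r$ be orthonormal in $L^2(P)$, vanish outside $J$, and satisfy $\sum_b\varphi_b^2\le a$. Put*
$$
\chi_J=\frac1n\sum_b\Big(\sum_i\varphi_b(X_i)-nP\varphi_b\Big)^2 .
$$
*If $a\chi_J\le n$, then $F_J(T)\le\chi_J$ for every $T$ in their span.*

*Proof.* Let $v=\sum_b[(P_n-P)\varphi_b]\varphi_b$. Then $|v|\le1$ by the Cauchy-Schwarz inequality. Also $nPv^2=\chi_J$ and $P_nT=\int_JT(1+v)\,dP$. It remains to integrate over $J$ the inequality
$$
T(1+v)-(e^T-1)\le(1+v)\log(1+v)-v\le v^2 .\qquad\square
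$$

**Lemma A.2** *If $x\ge0$ and $a_\ell(\ell+x)\le n/600$, then*
$$
\mathbb P\Big(\max_{n/2\le n'\le n}\Lambda_{n'}(\ell)>300(\ell+x)\Big)\le e^{-x}.
$$
*Under (3.3), almost surely $\Lambda_n(\ell)\le C(\ell+\log\log n)$ for all large $n$ and all $\ell\le L_n$.*

*Proof.* The unit sphere of $V_\ell$ in $L^2(P)$ has a $1/2$-net with at most $5^{\ell+1}\le e^{4\ell}$ points. Put $y=4(\ell+x)$, so that $a_\ell y\le n$. For each $T$ in the net, the maximal form of Bernstein's inequality gives
$$
\mathbb P\Big(\max_{n'\le n}n'(P_{n'}-P)T>3\sqrt{ny}\Big)\le e^{-y}.
$$
Let $\chi$ be the statistic of Lemma A.1 for $V_\ell$, $J=\mathcal X$ and sample size $n'$. With probability at least $1-e^{-x}$, we have $n'\chi\le36ny$ for all $n'\le n$. For $n'\ge n/2$ this gives $\chi\le288(\ell+x)$ and $a_\ell\chi\le n'$. Lemma A.1 and (A.1) prove the first claim.

For the second, take $n=2^r$ and $x=\ell+2\log r$, sum over $\ell$ and $r$, and apply the Borel-Cantelli lemma. $\square$

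For the spline model, write $\lambda=n/m^d$. Almost surely no observation lies on a cell boundary of any mesh.

We often estimate probabilities after *Poissonization*, that is, with an independent Poisson($n$) number of observations and with $n$ kept in the formulas. Disjoint cells are then independent. The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$, so returning to the original sample costs a factor of at most $e\sqrt n$.

In Lemmas A.3–A.5 we assume $q\ge2$. Call $M_j$ *active* if its support contains an observation. Let $\mathcal X'$ be the union of the closed cells on which all $p$ nonzero B-splines are active. It contains the sample. For a vector $\theta$ indexed by the active B-splines, put $S_\theta=\sum\theta_jM_j$ and
$$
\rho(\theta)=\max\Big\{\max_{\mathcal X'}S_\theta,\ \max_i\big(-S_\theta(X_i)\big)\Big\},\qquad
\gamma=\min_{\|\theta\|_\infty=1}\rho(\theta).
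$$
Then $|S_\theta(X_i)|\le\rho(\theta)$ and $0\le\gamma\le1$. The next lemma is a quantitative version of the usual analysis by directions of recession (compare Geyer, 2009).

**Lemma A.3** *If $\gamma=0$, then $Z_n(\ell)=\infty$. If $\gamma>0$, then every $S\in\mathcal H_\ell$ with $\int e^S=1$ and $\sum S(X_i)\ge\sum\log f(X_i)$ satisfies*
$$
\max_iS(X_i)\le C\log(2mn/\gamma).
$$
*In particular, $Z_n(\ell)<\infty$ when $\gamma>0$.*

*Proof.* If $\gamma=0$, there is $\theta\ne0$ with $S_\theta\le0$ on $\mathcal X'$ and $S_\theta(X_i)=0$ for all $i$. Choose $j$ with $\theta_j\neq0$. By (B2), $S_\theta<0$ almost everywhere on $\mathcal X'\cap\operatorname{supp}M_j$. Let $G$ be the sum of the inactive B-splines. It vanishes on $\mathcal X'$ and is positive almost everywhere outside $\mathcal X'$.

For $S=tM_j+sS_\theta-uG$, dominated convergence gives $\lim_{s\to\infty}\lim_{u\to\infty}\int e^S\le1$. Thus $nZ_n(\ell)\ge t\sum_iM_j(X_i)$ for every $t>0$. The last sum is positive because $M_j$ is active, so $Z_n(\ell)=\infty$.

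Now let $\gamma>0$, and let $\theta$ be the active coefficients of $S$, so that $S=S_\theta$ on $\mathcal X'$. Put $H=\max_{\mathcal X'}S$. We may assume $H\ge1$. The hypothesis on $\sum S(X_i)$ gives $S(X_i)\ge-CnH$ for each $i$, so $\|\theta\|_\infty\le CnH/\gamma$. On a cell of $\mathcal X'$ where $H$ is attained, $S$ therefore has Lipschitz constant at most $CmnH/\gamma$. It follows that
$$
1=\int e^S\ge c\,e^{H-1}\Big(\frac{\gamma}{mnH}\Big)^d,
$$
which gives the bound. $\square$

**Lemma A.4** *For each $\varepsilon>0$ there is $c>0$ such that, with probability $1-O(e^{-n^c})$, $Z_n(\ell)=\infty$ for all $m$ with $m^d\ge(1+\varepsilon)\tau n/\log n$.*

*Proof.* By (B2), the functions $B$, $B(\cdot-1)$ and $B(\cdot-2)$ are linearly independent polynomials on $(2,3)$. Their Wronskian is therefore a nonzero polynomial. So for all but finitely many $x\in(2,3)$, some combination $Q$ of them has $Q(x)=Q'(x)=0$ and $Q''(x)=1$. This $Q$ is nonnegative everywhere. Indeed, if it took a negative value, then $Q-\delta B(\cdot-1)$ would have three sign changes for small $\delta>0$, contradicting (B3).

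Consider a box which is the product of a window of $q+3$ cells in one coordinate and of supports of univariate B-splines in the others. Call it *isolating* if it contains exactly one observation, and this observation lies over the third cell of the window. Multiply the rescaled $Q$ by those univariate B-splines. The product is a nonzero, nonnegative combination of active B-splines that vanishes on the sample. Thus, almost surely, an isolating box forces $\gamma=0$. It remains to find one, and we Poissonize.

Suppose first that $\lambda\ge1$. Let $k$ attain the minimum defining $\tau$. Choose a point of a $k$-face where $f=f_k$, and a fixed neighborhood of it on which $f\le(1+\varepsilon/2)f_k$. The first and last univariate B-splines are supported on one cell each. Hence the neighborhood contains at least $cm^k$ disjoint boxes of the above form, adjacent to the face and made of $w_k$ cells. Each is isolating with probability at least
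$$
c\lambda\exp\{-(1+\varepsilon/2)f_kw_k\lambda\}\ge c\,n^{-\frac kd\frac{1+\varepsilon/2}{1+\varepsilon}} .
$$
Since $m^k\ge c(n/\log n)^{k/d}$, the probability that none is isolating is $O(e^{-n^c})$. At most $n$ values of $m$ have $\lambda\ge1$, so a union bound handles them all.

For $\lambda<1$, take at least $cn$ disjoint cubes of side $3(q+3)n^{-1/d}$. With probability at least $1-e^{-cn}$, one of them contains exactly one observation, lying in its middle third in every coordinate. This observation has an isolating box for every $m>n^{1/d}$. $\square$

Call a cell *sparse* if it contains fewer than $p$ observations, and *full* otherwise. Call an active B-spline *anchored* if its support contains a full cell, and *loose* otherwise.

**Lemma A.5** *Fix $A,b>0$. There is $C$ such that, with probability $1-O(n^{-A})$, every $m$ with $\lambda\ge b\log n$ has either $\gamma=0$ or $\gamma\ge n^{-C}$.*

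*Proof.* We first note that any nonnegative semialgebraic function $h$ on a cube $[0,1]^r$ satisfies
$$
\operatorname{Leb}\{0<h<t\}\le Ct^c,\qquad 0<t<1. \tag{A.2}
$$
Indeed, the graph of $h$ lies in the zero set of a nonzero polynomial (Bochnak, Coste and Roy, 1998, Chapter 2). Dividing by a power of $h$, we get an identity $\sum_{j\ge0}u_j(x)h(x)^j=0$ on $\{h>0\}$, where the $u_j$ are polynomials and $u_0\not\equiv0$. So $|u_0|\le Ct$ on $\{0<h<t\}$. The sublevel sets of a nonzero polynomial obey a power bound (Carbery and Wright, 2001), which proves (A.2).

Fix $m$ and Poissonize. There are at most $n$ relevant meshes, so it suffices to make each exceptional probability $O(n^{-A-2})$.

**(a) Clusters.** A *cluster* is a connected component of the union of the closed sparse cells. Cells are sparse independently, each with probability at most $n^{-c}$. There are at most $C_Rn$ connected sets of $R$ cells. Choosing $R$ large, we may therefore assume that every cluster has fewer than $R$ cells.

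Now condition on the number of observations and on the cell containing each of them. Their positions within the cells, rescaled to $[0,1]^d$, are independent, with densities at most $\max f/\min f$.

**(b) Anchored coefficients.** On a full cell, evaluate its $p$ B-splines at its first $p$ observations. By (B2), the determinant of this matrix is a nonzero polynomial in the rescaled positions, and it is the same polynomial for all cells and meshes. By (A.2) and a union bound, we may assume that all these determinants have modulus at least $n^{-C}$. Let $\theta'$ denote the anchored part of $\theta$. Cramer's rule gives, for all $\theta$,
$$
\|\theta'\|_\infty\le n^C\rho(\theta). \tag{A.3}
$$

**(c) Loose coefficients.** Each loose B-spline is supported in a single cluster. For a cluster $D$ carrying at least one, let $\gamma_D$ be the minimum of $\rho(\theta)$ over the vectors with $\|\theta\|_\infty=1$ that involve only the loose B-splines of $D$.

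By the Tarski-Seidenberg theorem, $\gamma_D$ is a semialgebraic function of the rescaled positions of the fewer than $pR$ observations in $D$. Up to translation and scaling, this function is determined by the shape of $D$, its cell counts, its loose B-splines, and which of its cells belong to $\mathcal X'$. These data are fixed by the conditioning, and they range over a finite set that does not depend on $m$ or $n$. By (A.2) and a union bound, we may assume that no $\gamma_D$ lies in $(0,n^{-C})$.

**(d) Conclusion.** Suppose $\gamma>0$. Every $\gamma_D$ is at least $\gamma$, hence positive, hence at least $n^{-C}$. The clusters are disjoint, so the loose part $\theta''=\theta-\theta'$ satisfies
$$
\|\theta''\|_\infty\le n^C\rho(\theta'')\le n^C\big(\rho(\theta)+\|\theta'\|_\infty\big),
$$
where the last step uses (B1). Together with (A.3), this gives $\|\theta\|_\infty\le n^{C}\rho(\theta)$ for all $\theta$, with a larger $C$. $\square$

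**Proof of Theorem 4.1.** Divide $\mathcal X$ into $(mm_0)^d\le C\ell$ equal cubes $J$. On each of them, every $T\in V_\ell$ coincides with an element of $\mathcal Q$.

Apply Lemma A.1 to the restriction of $\mathcal Q$ to $J$. By scaling, and because $f$ is bounded below, we can take $a=C_0m^d$ with a constant $C_0$. In particular $a_\ell\le C\ell$, so Lemma A.2 applies with $L_n=\log^2n$. Thus (4.2) follows from (4.1) and the Borel-Cantelli lemma, and it remains to prove (4.1).

**(a) Regular cubes.** Call $J$ *regular* if $\chi_J\le\lambda/C_0$. On a regular cube, $F_J(T)\le\chi_J$ for all $T\in V_\ell$. After Poissonization, Bernstein's inequality applied to each of the $p$ basis functions gives
$$
\mathbb P(\chi_J>t)\le2p\,e^{-t/(3p)},\qquad0\le t\le\lambda/C_0 .
$$
Hence
$$
\mathbb P(J\text{ irregular})\le Ce^{-c\lambda}, \tag{A.4}
$$
and $\mathbb E\exp(s\chi_J1_{\{J\text{ regular}\}})\le C$ for $s=1/(6p)$. By independence and Markov's inequality,
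$$
\mathbb P\Big(\sum_{J\text{ regular}}\chi_J>C\ell\Big)\le e^{-\ell}. \tag{A.5}
$$
The sum of $e\sqrt n\,e^{-\ell}$ over $\ell\ge\log^2n$ is $O(n^{-A})$. By (A.1), it remains to bound the contribution of the irregular cubes.

**(b) Irregular cubes when $q\le1$.** Let $J$ contain $\nu$ observations. For $X_i\in J$, let $\beta_i|J|$ be the volume of the largest box centered at $X_i$ and contained in $J$. Since $T$ is affine in each variable, $T(X_i)$ is its average over this box. With $u=n\int_Je^TdP$, Jensen's inequality gives $u\ge c\lambda\beta_ie^{T(X_i)}$. Inserting this in $F_J$ and maximizing over $u$, we obtain
$$
F_J(T)\le Y_J:=\nu\log(C\nu/\lambda)+\sum_{X_i\in J}\log(1/\beta_i)+C\lambda . \tag{A.6}
$$
Given $\nu$, the $\beta_i$ are independent and $\mathbb E\beta_i^{-1/2}\le C$. Therefore
$$
\mathbb Ee^{Y_J/2}\le e^{C\lambda}\sum_{\nu\ge0}\frac{(C\lambda)^\nu}{\nu!}\Big(\frac\nu\lambda\Big)^{\nu/2}
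\le e^{C\lambda}\sum_{\nu\ge0}\frac{(C\sqrt\lambda)^\nu}{\sqrt{\nu!}}\le Ce^{C\lambda}.
$$
By Hölder's inequality and (A.4), for a small fixed $s>0$,
$$
\mathbb E\big[e^{sY_J}1_{\{J\text{ irregular}\}}\big]\le(Ce^{C\lambda})^{2s}(Ce^{-c\lambda})^{1-2s}\le C,
$$
uniformly in $\lambda>0$. So (A.5) also holds for the sum of $Y_J$ over the irregular cubes. This proves (4.1) for $q\le1$.

**(c) Irregular cubes when $q\ge2$.** Each statement below holds for all meshes in the indicated range, outside an event of probability $O(n^{-A})$.

If $\lambda\le(\log n)/(2\tau)$, then $\Lambda_n(\ell)=\infty$ by Lemma A.4. If $\lambda\ge C_1\log n$, with $C_1=C_1(A)$ large, then by (A.4) there is no irregular cube.

In the remaining range, each cube is irregular with probability at most $n^{-c}$, for some $c\in(0,1)$. By Chernoff's bounds, at most $n^{1-c/2}$ cubes are irregular, and every cube contains $O(\log n)$ observations.

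Suppose $\Lambda_n(\ell)<\infty$. Lemmas A.3 and A.5 give $\gamma\ge n^{-C}$. We need only consider $T=S-\log f$ with $\int e^S=1$ and $\sum T(X_i)\ge0$. For these, Lemma A.3 gives $T(X_i)\le C\log n$, so $F_J(T)\le C\log^2n$ on every cube. The irregular cubes therefore contribute at most $Cn^{1-c/2}\log^2n$. This is less than $\ell$ for large $n$, because $\ell\ge n/(C_1\log n)$ in this range. $\square$

For $\ell\ne K$, define the error event
$$
\mathcal E_n(\ell)=\{\mathrm{LP}(n,K)\le\mathrm{LP}(n,\ell)<\infty\}.
$$
If $Z_n(K)<\infty$ and none of these events occurs, then $\hat K_n=K$. Since $\Lambda_n(K)\ge0$,
$$
\mathcal E_n(\ell)\subset\{c_n(\ell-K)\le\Lambda_n(\ell)<\infty\}. \tag{A.7}
$$
By Proposition 2.1 and $c_n=o(n)$, the event $\mathcal E_n(\ell)$ has exponentially small probability for each fixed incorrect $\ell$. So does the event that $Z_n(K)$ or $Z_n(K')$ is not attained.

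**Proof of Theorem 3.1.** Let $\xi_i\in\mathbb R^g$ be the values at $X_i$ of an orthonormal basis of the orthogonal complement of $\mathcal H_K$ in $\mathcal H_{K'}$, taken in $L^2(P)$. Propositions 2.1(ii) and 2.2 and the law of the iterated logarithm give, almost surely and uniformly in $t\in[n,n+1)$,
$$
2\big(\Lambda_n(K')-\Lambda_n(K)\big)=\frac1n\Big|\sum_{i\le n}\xi_i\Big|^2+o(1)=\frac{|W_t|^2}{t}+o(1).
$$
If $c_n$ is bounded, the series diverges, and this display shows that $\mathrm{LP}(n,K')>\mathrm{LP}(n,K)$ infinitely often. Otherwise, apply Proposition 2.3 with $\phi(t)^2=2gc_{\lfloor t\rfloor}\pm1$. Both integrals converge exactly when (3.2) holds. So divergence again gives $\mathrm{LP}(n,K')>\mathrm{LP}(n,K)$ infinitely often, which proves the second assertion. Under (3.2), $\mathcal E_n(K')$ occurs only finitely often.

Assume (3.2). By monotonicity, $e^{-gc_n}\log n\le\sum_{r\le n}e^{-gc_r}/r\le C$, so
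$$
gc_n\ge\log\log n-C .
$$
For a fixed correct $\ell>K'$, the law of the iterated logarithm gives, for large $n$,
$$
\Lambda_n(\ell)\le(1+o(1))\log\log n<(g+1)c_n\le c_n(\ell-K).
$$
Thus, for every fixed $\ell\ne K$, the event $\mathcal E_n(\ell)$ occurs only finitely often.

Finally, there is a fixed $\ell_1$ such that $C(\ell+\log\log n)<c_n(\ell-K)$ for all $\ell\ge\ell_1$ and all large $n$. By (4.2) and (A.7), all these dimensions are eventually excluded together. $\square$

**Proof of Theorem 4.2.** Let $\pi_n$ be the stated rate, so that $\pi_n\sim\mathbb P(\chi_g^2>2gc_n)$. Since $c_n=O(\log n)$, we can choose $A$ with $n^{-A}=o(\pi_n)$.

Fix a correct $\ell$. By Hoeffding's inequality, $|\zeta_n|\le\log n$ outside an event of probability $O(n^{-A})$. Propositions 2.1(ii) and 2.2 then couple $2\Lambda_n(\ell)$ with a $\chi^2_{\ell-1}$ variable, with error at most $n^{-1/5}$ outside an event of probability $O(n^{-A})$. In the same way, $2(\Lambda_n(K')-\Lambda_n(K))$ is coupled with a $\chi_g^2$ variable. Hence $\mathbb P(\mathcal E_n(K'))\sim\pi_n$, and the same holds with strict inequality in the definition of the event. For a fixed correct $\ell>K'$,
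$$
\mathbb P(\mathcal E_n(\ell))\le\mathbb P\big(\chi^2_{\ell-1}\ge2(g+1)c_n-1\big)+O(n^{-A})=o(\pi_n).
$$

Choose a fixed $\ell_1$ such that $600(\ell+gc_n)<c_n(\ell-K)$ for all $\ell\ge\ell_1$ and all large $n$. Lemma A.2 with $x=\ell+2gc_n$ gives
$$
\sum_{\ell_1\le\ell\le\log^2n}\mathbb P(\mathcal E_n(\ell))\le e^{-2gc_n}=o(\pi_n).
$$
By (4.1) and (A.7), the union of the events with $\ell>\log^2n$ has probability $O(n^{-A})$. So all the error events other than $\mathcal E_n(K')$ together have probability $o(\pi_n)$, and both equivalences follow. $\square$

**Proof of Theorem 3.2.** Suppose $c_n\to\infty$. The dimensions $\ell<K$ are incorrect and finite in number, so their error probabilities tend to zero. For $\ell>K$, the events $\mathcal E_n(\ell)$ only grow when $c_n$ is replaced by $\min(c_n,\log n)$. By the preceding proof, the probability of their union tends to zero.

Conversely, if $c_n\le b$ along a subsequence, then along it $\liminf\mathbb P(\hat K_n\ne K)\ge\mathbb P(\chi_g^2>2gb)>0$. $\square$

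**Proof of Theorem 3.3.** Part (i) follows from (A.1) and (A.6), which holds on every cube. The second half of (ii) follows from Lemma A.4, because $\ell\sim m^d$. We now prove the first half of (ii).

The determinants in step (b) of Lemma A.5 are almost surely nonzero. So $\rho(\theta)=0$ forces all anchored coefficients to vanish. For a large $C_1$, the Borel-Cantelli lemma shows that eventually no mesh with $\lambda\ge C_1\log n$ has a sparse cell, and these meshes have $\gamma>0$. We may therefore assume
$$
\frac{n}{C_1\log n}\le m^d\le(1-\varepsilon)\frac{\tau n}{\log n}. \tag{A.8}
$$

**(a) Obstructions.** An *obstruction* is either a connected union of the supports of three distinct B-splines, or the union of the supports of two distinct B-splines, one of which contains the other. We claim that if $\gamma=0$, some obstruction consists of sparse cells.

Take $\theta\ne0$ with $\rho(\theta)=0$. Join two B-splines with nonzero coefficients when their supports share a cell, and keep only one connected component. This preserves $\rho(\theta)=0$. All the remaining B-splines are loose, so their cells are sparse. There are at least two, because a single active B-spline does not vanish on the sample. If there are three or more, the claim follows.

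If there are exactly two, their coefficients have opposite signs, say $\theta_j>0>\theta_{j'}$. If $\operatorname{supp}M_j\subset\operatorname{supp}M_{j'}$, we have an obstruction. Otherwise $S_\theta>0$ inside some cell of $\operatorname{supp}M_j$. That cell is not in $\mathcal X'$, so it lies in the support of an inactive B-spline. This third support contains no observation, and the claim follows again.

**(b) The size of an obstruction.** Let $E$ be an obstruction. Call a coordinate *free* if $E$ touches neither of the two facets of $\mathcal X$ orthogonal to it, and let $k$ be the number of free coordinates. Then $E$ lies within $O(1/m)$ of a $k$-face. We show that $E$ has at least $w_k$ cells if $k\ge1$.

Each support has length $q+1$ in every free coordinate. If one of them has length at least two in another coordinate, then $E$ has at least $2(q+1)^k\ge w_k$ cells. Otherwise the supports agree in all the other coordinates, and they are distinct translates of a $k$-dimensional cube of side $q+1$. None contains another, so there are three of them.

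Among any two of the three, one has an offset which, in some coordinate, is strictly the largest or strictly the smallest of all three. So at least two supports have this property. Each of these has an outer layer of $(q+1)^{k-1}$ cells belonging to neither of the other supports. Adding the third support gives at least $(q+1)^k+2(q+1)^{k-1}=w_k$ cells.

**(c) No obstruction is sparse.** The following count by faces is the one familiar from nearest-neighbor problems in a cube (Penrose, 2003, Chapter 7).

Fix a small $\delta>0$, and put $n_r=\lfloor(1+\delta)^r\rfloor$ and $h_r=(n_r^{-1}\log n_r)^{1/d}$. For $n_r\le n\le n_{r+1}$, condition (A.8) gives $ch_r\le1/m\le Ch_r$. Divide $\mathcal X$ into cubes of side $1/\lceil1/(\delta h_r)\rceil$, and let $E^-$ be the union of those contained in $E$. Then $|E^-|\ge(1-C\delta)|E|$.

If $E$ has $k$ free coordinates, then $E^-$ has diameter $O(h_r)$ and lies within $O(h_r)$ of a $k$-face. As $n$, $m$ and $E$ vary, at most $C_\delta h_r^{-k}\le C_\delta n_r^{k/d}$ different sets $E^-$ therefore arise.

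For $k\ge1$, step (b), the continuity of $f$ and the inequality $f_kw_k\ge\tau k/d$ give, for small $\delta$ and large $r$,
$$
n_rP(E^-)\ge(1-C\delta)\frac{f_kw_k}{(1-\varepsilon)\tau}\log n_r\ge\Big(1+\frac\varepsilon2\Big)\frac kd\log n_r .
$$
For $k=0$, we have $n_rP(E^-)\ge c\log n_r$.

If all cells of $E$ are sparse, then $E^-$ contains at most $3p^2$ of the first $n_r$ observations. This has probability at most $C(\log n_r)^{3p^2}e^{-n_rP(E^-)}$. The sum over all sets $E^-$ is $O(n_r^{-c})$, which is summable in $r$. By the Borel-Cantelli lemma and step (a), eventually $\gamma>0$ throughout (A.8). Lemma A.3 completes the proof of (ii).

**(d) Part (iii).** If $\limsup L_n(\log n)/n<\tau$, then almost surely, for large $n$, all competitors have finite likelihood. The arguments for Theorems 3.1 and 3.2 then apply to $\tilde K_n$.

If the upper limit exceeds $\tau$, recall that the ratio of consecutive elements of $\mathcal L$ tends to one. By (ii), along a subsequence and with probability tending to one, some $\ell\le L_n$ has $\mathrm{LP}(n,\ell)=\infty$ while $\mathrm{LP}(n,K)<\infty$. Thus $\mathbb P(\tilde K_n=K)\to0$ along that subsequence. $\square$

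**Proof of Theorem 3.4.** In the proofs of Theorems 3.1, 4.2 and 3.2, the treatment of each fixed $\ell$ uses only Section 2. The spline structure enters only in excluding all $\ell\ge\ell_1$ together. Under (3.3), Lemma A.2 does this on the whole range $\ell_1\le\ell\le L_n$, and it also excludes infinite values there. Its second assertion replaces (4.2), and its first, with $x=\ell+2g\min(c_n,\log n)$, gives the bound in probability. $\square$
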